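# A short proof of the representer theorem for regularized learning in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang and Zhang proved a representer theorem in reproducing kernel Banach spaces for an arbitrary loss function and a nondecreasing regularizer. We derive it directly from the definitions, for real or complex scalars and for generalized sample data. The main step is that, if the theorem failed, the norm along some line through the minimizer would have two different supporting lines at one point. We do not use the Hahn–Banach theorem, reflexivity, weak compactness, the Riesz theorem for semi-inner products, or the formula for the derivative of the norm. The characterization equation of the minimizer then follows from the case of a single sample.

**Keywords** Representer theorems · Reproducing kernel Banach spaces · Semi-inner products · Minimal norm interpolation · Characterization equations

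## 1 Introduction

A regularized learning scheme chooses a function by weighing its fit to finitely many samples against its norm. Let $\mathcal B$ be a Banach space over $\mathbb F\in\{\mathbb R,\mathbb C\}$, and write $\mathbb N_n:=\{1,\dots,n\}$ and $\mathbb R_+:=[0,+\infty)$. The samples are taken by continuous linear functionals $\nu_j\in\mathcal B^*$, $j\in\mathbb N_n$, which need not be linearly independent. The usual example is $\nu_j(f)=f(x_j)$. With $Sf:=(\nu_j(f):j\in\mathbb N_n)$, the scheme is

$$\inf\{\mathcal E(f):f\in\mathcal B\},\qquad \mathcal E(f):=\mathcal L(Sf)+\lambda\phi(\|f\|). \tag{1}$$

Here $\mathcal L:\mathbb F^n\to\mathbb R$ is an arbitrary *loss function*, $\phi:\mathbb R_+\to\mathbb R_+$ is a nondecreasing *regularizer*, and $\lambda>0$.

In a Hilbert space, a minimizer can be sought in the span of the vectors representing the $\nu_j$. This is the representer theorem of Kimeldorf and Wahba [4], in the form given in [9]. Micchelli and Pontil [7] studied the question in Banach spaces, and Zhang, Xu and Zhang [14] introduced reproducing kernel Banach spaces (RKBS). Zhang and Zhang [15, Theorems 2–4] then proved that if (1) has a minimizer in an RKBS, it has a minimizer $f_0$ whose dual element satisfies

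$$f_0^*=\sum_{j\in\mathbb N_n}c_j\nu_j\quad\text{for some }c_j\in\mathbb F. \tag{2}$$

They also proved that every minimizer satisfies (2) when $\phi$ is strictly increasing. Their argument combines Hahn–Banach separation in $\mathcal B^*$, the reflexivity of $\mathcal B$, an interpolation theorem from [14], and the formula of Giles [2],

$$\frac{d}{dt}\|f+th\|\Big|_{t=0}=\frac{\operatorname{Re}[h,f]}{\|f\|},\qquad f\ne0. \tag{3}$$

Later proofs cover more spaces, and they too rest on general theorems. Schlegel [8] applies the Beurling–Livingston theorem. Unser [11] uses a norm-preserving extension in a space with a predual. Wang and Xu [12] use the Banach–Alaoglu theorem together with duality for best approximation, or with subdifferentials.

The shortest earlier route known to us, and the closest to ours, is by first variation. One quotes the existence of an interpolant of least norm and observes that the derivative of the norm there vanishes on $\ker S$. One then identifies this derivative by (3) and finishes by linear algebra. For treatments based on the derivative of the norm, see [13, Sect. 2.6] and, recently, [10, Sects. 2.4–2.5].

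The purpose of this note is to shorten that route and remove the quoted theorems from it. The derivative does not have to be identified, or even shown to be linear in the direction. Its mere existence on one line is enough. The interpolant comes from a one-line estimate, which is needed only when $\phi$ is not strictly increasing.

The outline of the argument and its devices are classical. That a vector of least norm on a line is orthogonal to the line in the semi-inner product is due to Giles [2], building on James [3]. Comparing supporting lines is the usual way to see that a differentiable norm has unique supporting functionals. The convergence of minimizing sequences under uniform convexity is also standard; see [6] for both. What we contribute is an arrangement in which the whole theorem, with nothing quoted, takes two short proofs.

Section 2 gives the definitions, and Sect. 3 proves the representer theorem. Section 4 deduces the characterization equation of [15, Theorem 8].

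## 2 Reproducing kernel Banach spaces

A *semi-inner product* [2,5] on $\mathcal B$ is a function $[\cdot,\cdot]:\mathcal B\times\mathcal B\to\mathbb F$ that is linear in its first variable and satisfies

$$[f,f]=\|f\|^2,\qquad |[g,f]|\le\|g\|\,\|f\|,\qquad f,g\in\mathcal B. \tag{4}$$

The *dual element* of $f$ is the functional $f^*:=[\cdot,f]$. Throughout, $\mathcal B$ is a Banach space with a semi-inner product and with the following two properties.

- **(D)** For all $f,h\in\mathcal B$ with $f\neq0$, the function $t\mapsto\|f+th\|$ of a real variable is differentiable at $0$.
- **(C)** For each $\varepsilon>0$ there is a $\delta>0$ such that any unit vectors $u,v$ with $\|u+v\|>2-\delta$ satisfy $\|u-v\|<\varepsilon$.

Property (C) is uniform convexity. Property (D) is weaker than the uniform Fréchet differentiability assumed in [15].

An RKBS on a set $X$, in the sense of [15], is a uniformly convex and uniformly Fréchet differentiable Banach space of functions on $X$ with continuous point evaluations. It is therefore covered by our assumptions. Its kernel $G$ is defined by $f(x)=[f,G(x,\cdot)]$, which says that $G(x,\cdot)^*$ is evaluation at $x$. For point samples, (2) thus reads

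$$f_0^*=\sum_{j\in\mathbb N_n}c_jG(x_j,\cdot)^*,$$

as in [15, Theorems 2 and 3]. General functionals $\nu_j$ give [15, Theorem 4].

## 3 Representer theorems

**Theorem 1** (Strictly increasing regularizer) *If $\phi$ is strictly increasing, then (2) holds for each minimizer $f_0$ of (1).*

*Proof* Suppose that $Sh=0$ but $[h,f_0]\ne0$. Then $f_0\ne0$ by (4), and we may multiply $h$ by a scalar so that $[h,f_0]=\|f_0\|$. For all real $t$,

$$\|f_0+th\|\ge\|f_0\|\qquad\text{and}\qquad \|f_0+th\|\ge\frac{|[f_0+th,f_0]|}{\|f_0\|}\ge\|f_0\|+t. \tag{5}$$

The first bound holds because $f_0+th$ has the same loss as the minimizer $f_0$, and the second follows from (4). Both are equalities at $t=0$. The derivative in (D) would thus be both $0$ and $1$, which is impossible.

Hence $Sh=0$ implies $[h,f_0]=0$. So $Sg\mapsto[g,f_0]$ is a well-defined linear form on the subspace $S(\mathcal B)$ of $\mathbb F^n$. Writing it as $a\mapsto\sum_jc_ja_j$ gives (2). □

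**Theorem 2** (Nondecreasing regularizer) *If $\phi$ is nondecreasing and (1) has a minimizer, then (2) holds for some minimizer $f_0$.*

*Proof* Let $f$ be a minimizer. In the closed convex set $\mathbb I:=\{g\in\mathcal B:Sg=Sf\}$, choose $g_k$ with $\|g_k\|\to d:=\inf_{g\in\mathbb I}\|g\|$. If $d=0$, then $g_k\to0$. If $d>0$, put $s_k:=1/\|g_k\|$. Since $(s_kg_k+s_mg_m)/(s_k+s_m)\in\mathbb I$,

$$\|s_kg_k+s_mg_m\|\ge(s_k+s_m)\,d\to2\qquad\text{as }k,m\to\infty.$$

By (C), the unit vectors $s_kg_k$ form a Cauchy sequence. As $s_k\to1/d$, the sequence $g_k$ converges in this case too.

The limit $f_0$ has least norm in $\mathbb I$. It has the same loss as $f$ and no larger norm, so it is a minimizer. It also satisfies the first bound in (5) whenever $Sh=0$. This is the only property of $f_0$ used in the proof of Theorem 1, so (2) follows. □

This completes the proof of the representer theorem.

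We remark that the existence of the kernel $G$, which [15] obtains from Giles' Riesz theorem, is a by-product of the argument. Given $0\ne\nu\in\mathcal B^*$, take $S=\nu$. The construction above gives an element $f_0$ of least norm in $\{g:\nu(g)=1\}$. Its multiple $f_1:=f_0/\|f_0\|^2$ also satisfies the first bound in (5) whenever $\nu(h)=0$, so $f_1^*=c\nu$ for some $c$. Since $f_1^*(f_1)=\|f_0\|^{-2}=\nu(f_1)$, we get $f_1^*=\nu$. When $\nu$ is evaluation at $x$, this $f_1$ is $G(x,\cdot)$.

## 4 Characterization equations

In this section $\mathbb F=\mathbb R$. Formula (3) can be avoided here as well. We linearize the loss and the regularizer, as in the usual first-order condition for convex problems [1, Chap. II], and apply Theorem 1 with $n=1$. The result contains [15, Theorem 8], where $\mathcal L(a)=\sum_jL_j(a_j,y_j)$ and $\nu_j=G(x_j,\cdot)^*$.

**Theorem 3** (Characterization equations) *Let $\mathcal L$ be convex and differentiable, and let $\phi$ be nondecreasing, convex and differentiable. For $f_0\in\mathcal B$, put*

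$$T:=\sum_{j\in\mathbb N_n}\partial_j\mathcal L(Sf_0)\,\nu_j,\qquad \rho:=\lambda\phi'(\|f_0\|).$$

*If $f_0=0$, it is a minimizer of (1) exactly when $\|T\|_{\mathcal B^*}\le\rho$. If $f_0\ne0$, it is a minimizer exactly when*

$$T+\frac{\rho}{\|f_0\|}f_0^*=0. \tag{6}$$

*Proof* Put $\Lambda(g):=T(g)+\rho\|g\|$. For $g\in\mathcal B$, the function

$$\psi(t):=\mathcal L\big((1-t)Sf_0+tSg\big)+\lambda\phi\big((1-t)\|f_0\|+t\|g\|\big),\qquad 0\le t\le1,$$

is convex and satisfies

$$\psi(0)=\mathcal E(f_0),\qquad \psi(1)=\mathcal E(g),\qquad \psi'(0)=\Lambda(g)-\Lambda(f_0).$$

By the triangle inequality and the monotonicity of $\phi$, we also have $\psi(t)\ge\mathcal E((1-t)f_0+tg)$. So if $f_0$ minimizes $\mathcal E$, then $\psi'(0)\ge0$. Conversely, $\psi'(0)\ge0$ gives $\psi(1)\ge\psi(0)$ by convexity. Thus $f_0$ minimizes $\mathcal E$ if and only if it minimizes $\Lambda$. Since $\Lambda$ is positively homogeneous, this is equivalent to

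$$\Lambda\ge0\ \text{ on }\mathcal B\qquad\text{and}\qquad\Lambda(f_0)=0. \tag{7}$$

For $f_0=0$, condition (7) says that $\|T\|_{\mathcal B^*}\le\rho$.

Now let $f_0\ne0$. By (4), equation (6) implies (7). Conversely, assume (7). If $\rho=0$, the linear functional $T$ is nonnegative, hence zero, and (6) holds. If $\rho>0$, minimizing $\Lambda$ is an instance of (1) with the single functional $T$, the loss $a\mapsto a$, the regularizer $t\mapsto t$ and the parameter $\rho$. Theorem 1 gives $f_0^*=cT$ for some real $c$. Evaluating at $f_0$ and using $\Lambda(f_0)=0$, we find $\|f_0\|^2=-c\rho\|f_0\|$. Hence $c=-\|f_0\|/\rho$, which is (6). □

## 5 Conclusion

The representer theorem of [15] follows from one application of each geometric hypothesis. Differentiability rules out the two supporting lines in (5), and uniform convexity makes a minimizing sequence converge. In particular, Theorem 1 needs neither (C), nor completeness, nor continuity of the $\nu_j$, and it needs (D) only at the minimizer.

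The simplification is largest relative to the proofs in [8,11,12,15], since no separation, extension or compactness theorem remains, although [8,11,12] also treat spaces outside our setting. Relative to the first-variation proof it is more modest. That proof is about as short as ours once formula (3) and the existence of a least-norm interpolant are granted. Ours dispenses with the first, proves the second, and needs no separate treatment of real and imaginary parts.
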